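\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\loss}{\mathcal L}
\newcommand{\CH}{\mathcal H}
\newcommand{\CA}{\mathcal A}
\newcommand{\CP}{\mathcal P}
\newcommand{\CN}{\mathcal N}
\newcommand{\Sh}{\mathsf S}
\newcommand{\F}{\mathsf F}
\newcommand{\Cv}{\mathsf C}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Fit}{Fit}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Optimization Below the Edge of Stability:\\ Data Geometry Sets the Speed of Memorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

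\begin{document}
\maketitle

\begin{abstract}
Liang, Cloninger, Parhi and Wang showed that the geometry of the inputs limits what a two-layer ReLU network can memorize below the edge of stability. They asked how to measure ``data shatterability'' in general, and whether shatterable data is easier to optimize. We answer both questions. To any $n$ points in $\R^d$ we attach a \emph{shatterability profile}, the value of a convex program over half-spaces. It determines how much label noise stable gradient descent can fit in $T$ steps, optimized over all widths, step-size schedules and label-independent initializations, up to a constant and a factor $O(d\log^2n)$ in $T$. Stable means that the sharpness is $O(1/\eta)$ at step size $\eta$ and that the loss decreases sufficiently between checkpoints. No kernel approximation is assumed. We then bound the profile of every dataset by half-space depth, with a sharp exponent. Memorization takes $O(1)$ steps on a sphere and $\tilde\Theta(n^{1+1/d})$ steps under every bounded density, where no diagonal preconditioner helps. We also find the rate at all times, up to logarithms, for the Beta-radial family that connects these cases.
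\end{abstract}

\section{Introduction}

How long does gradient descent (GD) take to memorize noise, and what decides it? Overparameterized networks fit random labels, but the time they need depends on the inputs \cite{zhang}. In the experiments of Liang et al.\ \cite{source}, one network interpolates noisy labels quickly on a sphere and resists for thousands of steps on a union of lines.

They proposed \emph{data shatterability}, the ease of cutting the inputs into many small pieces with half-spaces, as the controlling property. Their theorems concern all networks of sharpness at most $2/\eta$, where $\eta$ is the step size, so time does not appear in them. Their bounds also deteriorate as $\eta\to0$, because a small enough step permits any function. They left open how to quantify shatterability for arbitrary data, and they singled out its connection to optimization speed as a central question.

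\medskip\noindent\textbf{Contributions.} We show that for two-layer ReLU networks, \emph{noise can be fitted quickly exactly when the inputs are shatterable.}

\begin{itemize}
\item \textbf{A Characterization for Every Dataset.} The best stable training curve is sandwiched between two values of one geometric function (Theorem~\ref{thm:main}). This holds for every centered Gaussian law of the labels. For such labels, feature learning saves at most a factor $O(d\log^2n)$ in time over the best lazy initialization. The same function bounds overfitting, uniformly in the width and the step size (Corollary~\ref{cor:gap}).

\item \textbf{From Geometry to Time.} Fast fitting is equivalent to covering the data by small, lightly overlapping half-spaces (Theorem~\ref{thm:cover}). If $x_i$ has half-space depth $k_i/n$, the fraction of noise fitted in $T$ steps is at most
\[
\tilde O\Big(\frac1n\sum_{i=1}^n\min\{1,\,T^{d/(d+1)}/k_i\}\Big),
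\]
with no distributional assumption (Theorem~\ref{thm:depth}).

\item \textbf{A Spectrum of Training Times.} This bound is attained throughout the Beta-radial family of \cite{source} (Theorem~\ref{thm:beta}). Every bounded density has memorization time $\tilde\Theta(n^{1+1/d})$, even with diagonal preconditioning (Theorem~\ref{thm:density}). Low intrinsic dimension makes memorization slower still (Corollary~\ref{cor:mix}).
\end{itemize}

\noindent\textbf{Technical novelty.} A bound on the tangent kernel at initialization says little once the features move, since they move in response to the labels. We instead compare two flat networks at arbitrary distance, however many activations change between them. This reduces a trajectory to one seminorm. An optimality condition then shows that choosing the kernel after seeing Gaussian labels is worth only a factor $O(d\log n)$. For the depth bound, we assign each incidence between a half-space and a deep point to a lightly loaded shallow point. This plays the role of a cap covering and is available for every point set.

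\medskip\noindent\textbf{Related work.} Reading function-space constraints off the Hessian goes back to \cite{mulayoff,nacson}. It led to the generalization bounds of \cite{qiao,shattering,source}, which do not count steps. The use of half-space depth in this setting, and flat interpolation on the sphere with one neuron per point, are from \cite{source}. Fitting times for a fixed tangent kernel are studied in \cite{arora,basri}, and our attainability argument is the lazy-training argument of \cite{lazy}.

Outside the kernel regime, the closest lower bounds are those of Wojtowytsch and E \cite{we} and Na and Yang \cite{na}, from which we take the idea of bounding the distance traveled by the loss dissipated. They treat worst-case smooth targets on the cube and measure gradient-flow time from an initialization of fixed scale. Slow learning of high frequencies under gradient flow is analyzed in \cite{zzzz}. Flow time can be shortened at will by scaling up the initialization. We count steps, obtain bounds that are uniform over initializations, and match them on each dataset.

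Among the tools, optimization over a convex set of kernels is standard \cite{mp}, and our use of its optimality condition follows Kiefer and Wolfowitz \cite{kw}. The depth bound uses random nets \cite{hw}, Dudley's packing argument \cite{dudley} and a degeneracy ordering \cite{mb}.

\medskip\noindent\textbf{Scope of analysis.} ``Easy'' refers to the best initialization, which may depend on the inputs but not on the labels. The speed limits therefore apply to all the usual random initializations. The matching runs use a designed initialization and a small constant step size. The sharp limits assume sufficient decrease between checkpoints. Under the sharpness condition alone we prove them with $T^2$ in place of $T$, and with $T$ itself for small initializations (Proposition~\ref{prop:beos}).

\section{Preliminaries and Notations}

\noindent\textbf{Neural network, data, and loss.} The inputs $x_1,\dots,x_n$ are distinct points of the unit ball $\B^d$, with $n\ge2$. The network and the loss are
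\[
f_\theta(x)=\sum_{j=1}^N v_j\phi(w_j^\top x-b_j)+\beta,\qquad \phi(z)=\max\{z,0\},\qquad \loss(\theta)=\frac1{2n}\|f_\theta-y\|^2,
\]
where $f_\theta$ is identified with its vector of values in $\R^n$. All parameters are trained. The sharpness is $\lambda(\theta)=\lambda_{\max}(\nabla^2\loss(\theta))$. A bound on $\lambda(\theta)$ includes the requirement that no pre-activation vanishes at an input.

\medskip\noindent\textbf{Stable training.} Fix a constant $\kappa\ge2$.

\begin{definition}[Stable run]\label{def:stable}
A passage from $\theta$ to $\theta'$ in $s$ steps of size $\eta$ is \emph{stable} if
\begin{equation}\label{eq:stable}
\max\{\lambda(\theta),\lambda(\theta')\}\le\kappa/\eta
\qquad\text{and}\qquad
\|\theta'-\theta\|^2\le\kappa\eta s\,\big(\loss(\theta)-\loss(\theta')\big).
\end{equation}
A \emph{stable run of length $T$} is a concatenation of stable passages with at most $T$ steps in total.
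\end{definition}

For $\kappa=2$, the first inequality is the below-edge-of-stability (BEoS) condition of \cite{qiao,source}. For a single GD step, the second is Armijo's condition $\loss(\theta')\le\loss(\theta)-\eta\|\nabla\loss(\theta)\|^2/\kappa$. Gradient flow satisfies it by Cauchy--Schwarz, as does the projected flow used in \cite{central} to model time-averaged training at the edge. Nothing is assumed inside a passage, so the loss may oscillate or spike there.

\medskip\noindent\textbf{Fitted fraction.} Let $y\sim N(0,\Sigma)$ with $\Sigma\ne0$. The width and the initialization $\theta_0$ may be random and may depend on the inputs, but they are independent of $y$. Step sizes, passages and the stopping time may depend measurably on $y$. Write $f_0$ and $\hat f$ for the first and last networks, assume $\E\|f_0\|^2<\infty$, and put
\[
\Fit=1-\E\|\hat f-y\|^2/\tr\Sigma .
\]
For an integer $T\ge1$, let $\F_\Sigma(T)$ be the supremum of $\Fit$ over stable runs of length $T$ with $f_0=0$. We drop the subscript for pure noise, $\Sigma=I$.

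\medskip\noindent\textbf{Half-spaces.} Let $\CH$ be the family of subsets of $[n]$ cut out by half-spaces, and let $\one_H$ be the indicator vector of $H$. We write $M[S]$ for a principal submatrix and $\|M\|$ for the operator norm. The function $\psi(s)=s/(1+s)$ acts on matrices spectrally. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$ and constants depending on $\kappa$, the dimension and the fixed distribution.

\section{Data Shatterability Principle and Optimization Speed}

\begin{definition}[Shatterability profile]
Let
\[
\CA=\Big\{A=\sum_{H\in\CH}\mu_H\one_H\one_H^\top:\ \mu_H\ge0,\ \|A\|\le1\Big\},
\qquad (K_A)_{ij}=A_{ij}\,\frac{1+x_i^\top x_j}2 .
\]
The \emph{shatterability profile} of the inputs is
\[
\Sh_\Sigma(T)=\max_{A\in\CA}\frac{\tr\big(\Sigma\,\psi(TK_A)\big)}{\tr\Sigma},\qquad T>0 .
\]
\end{definition}

An element of $\CA$ is a fractional packing of half-spaces. Disjoint sets of size $k$ can each receive weight $1/k$, while overlapping sets compete for weight. Roughly, $n\Sh(T)$ is the largest number of eigenvalues that such a packing can raise above $1/T$. The objective is concave in $A$, and the definition does not mention a network.

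\begin{theorem}[Shatterability determines the speed of training]\label{thm:main}
For all inputs, all $\Sigma$ and $T$, and all $\epsilon\in(0,1)$,
\[
\Sh_\Sigma(T)\ \le\ \F_\Sigma(T)\ \le\ \frac1{1-\epsilon}\,\Sh_\Sigma\Big(\frac{200\,\kappa^2d\log^2n}{\epsilon}\,T\Big).
\]
The left inequality holds already for plain GD with a constant step size. Runs with $f_0\ne0$ obey the right inequality after adding $\frac{\epsilon}{1-\epsilon}\E\|f_0\|^2/\tr\Sigma$.
\end{theorem}

\noindent\textbf{Sketch proof.} Let $|u|_{\CA}^2=\max_{A\in\CA}u^\top K_Au$. A stable run changes the correlation of the network with any vector $u$ by at most a multiple of $\sqrt T\,|u|_{\CA}$. A Gaussian label vector splits into a part that the best fixed kernel explains and a remainder of small seminorm, which the run therefore cannot fit. Conversely, each $K_A$ is realized by a network whose activations stay fixed. Appendix~\ref{app:main} proves the theorem and the next two statements.

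\begin{proposition}[Without sufficient decrease]\label{prop:beos}
Run GD with a fixed step size $\eta$ for $\tau\le T$ steps, where $\tau$ may depend on $y$. Assume only that both ends of each step have sharpness at most $2/\eta$. There is an absolute constant $C$ such that, for all $\epsilon\in(0,1)$,
\[
\Fit\le\Sh_\Sigma\Big(\frac{Cd\log^2n}{\epsilon}\,T^2\Big)+\frac{\epsilon}{T\tr\Sigma}\,\E\sum_{t<\tau}\|f_{\theta_t}-y\|^2 .
\]
If also $\eta\le\frac12$, $\loss(\theta_t)\le1/(16\eta^2)$ for $t<\tau$, and $\E\|\theta_0\|^2\le\eta T\tr\Sigma/n$, then
\[
\Fit\le\Sh_\Sigma\Big(\frac{Cd\log^2n}{\epsilon}\,T\Big)+\epsilon .
\]
\end{proposition}

\begin{corollary}[Overfitting at any step size]\label{cor:gap}
Let $y=f^*+\xi$, where $f^*\in\R^n$ is arbitrary and $\xi\sim N(0,\sigma^2I)$ is independent of $\theta_0$. Let $\loss'$ be the loss with fresh noise at the same inputs. The endpoint $\hat\theta$ of any stable run of length $T$ satisfies
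\[
\big|\E[\loss'(\hat\theta)-\loss(\hat\theta)]\big|\le\sigma\sqrt{10\,\E\loss(\theta_0)\;\Sh(200\kappa^2dT\log^2n)} .
\]
\end{corollary}

\subsection{A Unified Framework: Small Half-Spaces and Depth}

The profile agrees with the informal picture in \cite{source}. Call a subfamily of $\CH$ a \emph{$k$-shattering} if each of its sets has at most $k$ points and each point lies in at most $k$ of its sets. Let $\Cv(k)$ be the largest fraction of the data covered by a $k$-shattering.

\begin{theorem}[Fast fitting is equivalent to shattering]\label{thm:cover}
For every integer $k\ge1$,
\[
\Sh(T)\ge\psi\Big(\frac T{8k^3}\Big)\Cv(k),
\qquad\text{and}\qquad
\Sh(T)\le\Cv(k)+\frac Tk+n2^{-k}\quad\text{if }k\ge6T .
\]
Hence, for a sequence of datasets of dimension polylogarithmic in $n$, $\F(T)\to1$ for some polylogarithmic $T$ if and only if $\Cv(k)\to1$ for some polylogarithmic $k$.
\end{theorem}

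The proof is in Appendix~\ref{app:cover}. To obtain sharp exponents we use the \emph{depth count}
\[
k_i=\min\{|H|:\ i\in H\in\CH\},
\]
which is $n$ times the empirical half-space depth of $x_i$.

\begin{theorem}[Depth law]\label{thm:depth}
Partition the inputs into groups, each contained in an affine subspace of dimension $m\ge1$, and compute $k_i$ within the group of $x_i$. One may always take a single group and $m=d$. For $T\ge1$ and every integer $k\ge1$,
\begin{align}
\Sh(T)&\le C_m\log^4n\cdot\frac1n\sum_{i=1}^n\min\Big\{1,\frac{T^{m/(m+1)}}{k_i}\Big\},\label{eq:depth1}\\
\Sh(T)&\le\frac{\#\{i:k_i<k\}}n+C_m\log^4n\cdot\frac{T^{m/(m+1)}}k .\label{eq:depth2}
\end{align}
\end{theorem}

\noindent\textbf{Sketch proof.} A point of depth count at least $k$ lies in at least $k/(m+1)$ vertex-disjoint simplices of shallow points. A half-space that contains the point contains a vertex of each. The constraint $\|A\|\le1$ lets us charge the half-space to a vertex of a small net, with total weight $O(1/k)$ charged to each vertex. The patterns charged to one vertex have about $\delta^{-m}$ representatives at relative Hamming distance $\delta$. Balancing $\delta^{-m}$ against $T\delta$ gives the exponent. See Appendix~\ref{app:depth}.

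\begin{remark}
Small depth alone does not make training fast. Place $n-3$ points on a circle inside the triangle formed by the other three. Every depth count is at most $3$. Yet each nonempty $H$ contains a vertex of the triangle, so $\Cv(k)\le3k^2/n$. The profile detects this overlap.
\end{remark}

\subsection{A Spectrum of Training Times on Isotropic Distributions}

From now on the inputs are i.i.d., and $\E\F(T)$ averages over them. The $\mathrm{Beta}(\alpha)$-radial distribution of \cite{source} is the rotation-invariant law on $\B^d$ with $\Pr(\|X\|>1-\varepsilon)=\varepsilon^\alpha$.

\begin{theorem}[Spectrum of training times]\label{thm:beta}
Let $d\ge2$, $\alpha>0$ and $\gamma=\frac{2\alpha}{d-1+2\alpha}$. For $\mathrm{Beta}(\alpha)$-radial inputs and all $n,T$,
\[
c\,\min\Big\{1,\frac{T^{d/(d+1)}}n\Big\}^{\gamma}\ \le\ \E\F(T)\ \le\ C\log^7n\cdot\min\Big\{1,\frac{T^{d/(d+1)}}n\Big\}^{\gamma},
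\]
where $c,C>0$ depend only on $d,\alpha,\kappa$.
\end{theorem}

The proof is in Appendix~\ref{app:beta}. At $T=1$ the rate is $n^{-2\alpha/(d-1+2\alpha)}$, the rate of the generalization lower bound in \cite{source}. That much noise can be memorized in a single step. As $\alpha\to0$ the mass moves to the sphere and the exponent tends to zero. On the sphere itself every singleton belongs to $\CH$, and Appendix~\ref{app:main} gives
\begin{equation}\label{eq:sphere}
\F(T)\ge1-(9/16)^T\qquad\text{for every }n.
\end{equation}

\subsection{Provable Slowdown for Densities and Low-Dimensional Data}

The slowdown survives adaptive learning rates. Let $P\succ0$ be block diagonal, with a block for each $(w_j,b_j)$ and a scalar for each $v_j$ and for $\beta$. This includes all diagonal preconditioners. A \emph{preconditioned} passage is stable if
\[
\lambda_{\max}(P^{1/2}\nabla^2\loss\,P^{1/2})\le\kappa\ \text{ at both ends},\qquad
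\|P^{-1/2}(\theta'-\theta)\|^2\le\kappa s\big(\loss(\theta)-\loss(\theta')\big).
\]
The matrix $P$ may depend on the labels and change between passages. Definition~\ref{def:stable} is the case $P=\eta I$.

\begin{theorem}[Memorization time under a density]\label{thm:density}
Fix a distribution with a density on $\B^d$, and let $n\to\infty$.
\begin{itemize}
\item[(i)] If $T=o(n^{1+1/d}/\log^{10}n)$, then $\E\F(T)\to0$, even if the supremum defining $\F$ includes preconditioned runs.
\item[(ii)] If the density is bounded and $T/n^{1+1/d}\to\infty$, then $\E\F(T)\to1$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:density}. This bears on the question in \cite{source} of whether normalization accelerates training by increasing shatterability. Whitening the inputs and rescaling them into $\B^d$ leaves every $k_i$ unchanged, so Theorem~\ref{thm:depth} gives the same limit. The nonlinear normalization $x\mapsto(x,1)/\|(x,1)\|$ puts them on a sphere. By \eqref{eq:sphere}, it lowers the optimal time to fit half the noise from $\tilde\Theta(n^{1+1/d})$ to $O(1)$.

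\begin{corollary}[Mixtures of low-dimensional balls]\label{cor:mix}
For any mixture of $J$ uniform distributions on $m$-dimensional balls contained in $\B^d$,
\[
\E\F(T)=\tilde O\bigg(\Big(\frac{J\,(dT)^{m/(m+1)}}n\Big)^{2/(m+1)}\bigg),
\]
with constants depending only on $m$ and $\kappa$. Fitting half the noise takes $\tilde\Omega\big((n/J)^{1+1/m}/d\big)$ steps.
\end{corollary}

For the union of lines used in the experiments of \cite{source}, this is quadratic in the number of points per line.

\section{Discussion and Further Questions}

Stability does more than exclude sharp solutions. A smaller step size admits more functions but slows the approach to them, and the geometry of the inputs determines the net effect. One profile governs both how fast noise can be fitted and how long a run is protected from overfitting.

\medskip\noindent\textbf{Limitations.} The analysis covers two layers, square loss and Gaussian labels or noise. Corollary~\ref{cor:gap} concerns fresh labels at the training inputs. For large initializations without sufficient decrease, Proposition~\ref{prop:beos} leaves a quadratic gap. Finally, a shatterable dataset need not be easy from a standard initialization. In particular, the profile does not distinguish between datasets in convex position by more than a constant factor in time.

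\medskip\noindent\textbf{Further Questions.} Can oscillation at the edge beat the linear dependence on $T$? Does large-step GD from a standard initialization find the fast kernels on shatterable data? For deeper networks, how many steps does it take to learn a shatterable representation?

\appendix

\section{Technical Facts}

\begin{itemize}
\item[(F1)] Half-spaces cut at most $2s^m$ subsets from $s\ge1$ points of $\R^m$ \cite{cover}.
\item[(F2)] Each $H\in\CH$ ends a chain $H^1\subset\dots\subset H^{|H|}=H$ in $\CH$ with $|H^l|=l$. To see this, perturb the normal until the points have distinct heights, and then translate.
\item[(F3)] A sum $Y$ of independent Bernoulli variables satisfies $\Pr(Y\ge r)\le2^{-r}$ for $r\ge6\E Y$ (Chernoff).
\item[(F4)] For $M\succeq0$, $\sum_{i\in S}\psi(M)_{ii}\le\tr\psi(M[S])\le\tr\psi(M)$. The first inequality is Jensen's in an eigenbasis of $M[S]$, and the second is interlacing. Also, $\tr\psi$ is monotone in the semidefinite order.
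\item[(F5)] Let $D_0=I$, and for $1\le l\le d$ let $D_l$ be the diagonal matrix of the $l$th input coordinates. Then $\sum_lD_l^2\preceq2I$ and $K_A=\frac12\sum_lD_lAD_l$. Hence $\frac12A\preceq K_A\preceq\|A\|I$ for every $A\succeq0$.
\end{itemize}

\section{Speed of Stable Training: Proof of Theorem~\ref{thm:main}}\label{app:main}

Recall that $|u|_{\CA}^2=\max_{A\in\CA}u^\top K_Au$. Any nonnegative combination $A$ of the matrices $\one_H\one_H^\top$ satisfies $u^\top K_Au\le\|A\|\,|u|_{\CA}^2$.

\subsection{Comparing two flat networks}

\begin{lemma}\label{lem:two}
Let $\theta,\theta'$ have the same width and sharpness at most $\Lambda$. For every $u\in\R^n$,
\[
\langle u,f_{\theta'}-f_\theta\rangle^2\le28\,n\Lambda\log n\;\|\theta'-\theta\|^2\,|u|_{\CA}^2 .
\]
\end{lemma}

\begin{proof}
For neuron $j$ of $\theta$, let $z_j\in\R^n$ be the pre-activations, $h_j=\phi(z_j)$ and $H_j=\{z_j>0\}$. Put $h_0=\one$ and $v_0=\beta$. Primes refer to $\theta'$. The network is locally affine in each layer separately, so the Hessian block of each layer has no residual term. The blocks of $b$ and of $(v,\beta)$ give
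\begin{equation}\label{eq:blocks}
\Big\|\sum_{j\ge1}v_j^2\one_{H_j}\one_{H_j}^\top\Big\|\le n\Lambda,\qquad
\Big\|\sum_{j\ge0}h_jh_j^\top\Big\|\le n\Lambda,
\end{equation}
and likewise for $\theta'$. Set $(\bar v_j,\bar h_j)=(v_j,h_j')$ if $|v_j|\le|v_j'|$, and $(\bar v_j,\bar h_j)=(v_j',h_j)$ otherwise. Then
\begin{equation}\label{eq:split}
f_{\theta'}-f_\theta=\sum_{j\ge1}\bar v_j(h_j'-h_j)+\sum_{j\ge0}(v_j'-v_j)\bar h_j .
\end{equation}

\emph{First sum.} For $s\in[0,1]$, the set $H_j(s)=\{(1-s)z_j+sz_j'>0\}$ belongs to $\CH$ and is contained in $H_j\cup H_j'$. With $a_j=(b_j-b_j',\,w_j'-w_j)$,
\[
h_j'-h_j=\int_0^1\sum_{l=0}^da_{jl}D_l\one_{H_j(s)}\,ds .
\]
Let $A_1=\sum_{j\ge1}\bar v_j^2\int_0^1\one_{H_j(s)}\one_{H_j(s)}^\top ds$. For any vector $e$, with entrywise absolute value $|e|$,
\[
\langle e,\one_{H_j(s)}\rangle^2\le2\langle|e|,\one_{H_j}\rangle^2+2\langle|e|,\one_{H_j'}\rangle^2 .
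\]
Since $|\bar v_j|=\min\{|v_j|,|v_j'|\}$, \eqref{eq:blocks} gives $\|A_1\|\le4n\Lambda$. By Cauchy--Schwarz, the inner product of $u$ with the first sum has absolute value at most
\[
\|a\|\,(2u^\top K_{A_1}u)^{1/2}\le\sqrt{8n\Lambda}\,\|a\|\,|u|_{\CA}.
\]

\emph{Second sum.} Let $M=\sum_{j\ge0}\bar h_j\bar h_j^\top$, so that $\|M\|\le2n\Lambda$. Take a nonzero $h=\bar h_j$ with largest entry $h_*$. Its superlevel sets lie in $\CH$. Put
\[
\omega(s)=2s+h_*/n^2,\qquad A_h=\int_0^{h_*}\omega(s)\,\one_{\{h>s\}}\one_{\{h>s\}}^\top ds .
\]
We have $h=\int_0^{h_*}\one_{\{h>s\}}ds$ and $\int_0^{h_*}ds/\omega(s)=\frac12\log(1+2n^2)\le2\log n$. Therefore $\langle u,h\rangle^2\le2\log n\cdot u^\top A_hu$.

The term $2s$ contributes to $A_h$ the matrix with entries $\min\{h(i),h(i')\}^2\le h(i)h(i')$. The constant term contributes a positive semidefinite matrix of trace at most $\|h\|^2/n$. The operator norm is monotone in the entries of a nonnegative matrix. Thus $A_2=\sum_jA_{\bar h_j}$ has norm at most $\|M\|+\tr M/n\le4n\Lambda$. By (F5),
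\[
u^\top Mu\le4\log n\cdot u^\top K_{A_2}u\le16\,n\Lambda\log n\,|u|_{\CA}^2 .
\]
The inner product of $u$ with the second sum has absolute value at most $\|v'-v\|(u^\top Mu)^{1/2}$. Combine the two sums by Cauchy--Schwarz and use $8+16\log n\le28\log n$.
\end{proof}

\subsection{Adapting the kernel to Gaussian labels}

\begin{lemma}\label{lem:gauss}
Let $S\subseteq[n]$, let $y\sim N(0,\Sigma)$ in $\R^S\subseteq\R^n$, and let $Q>0$. There is a linear function $u\in\R^S$ of $y$ with
\[
\E\big[\|y-u\|^2+Q|u|_{\CA}^2\big]\le\max_{A\in\CA}\tr\big(\Sigma\,\psi(Q'K_A[S])\big),\qquad Q'=14\,Qd\log n .
\]
\end{lemma}

\begin{proof}
Let $K=K_{A^*}[S]$ attain the maximum. Put $R=(I+Q'K)^{-1}=I-\psi(Q'K)$ and $u=Ry$, which has covariance $U=R\Sigma R$. The derivative of the objective from $A^*$ toward any $A\in\CA$ is nonpositive. This says that $\tr(K_A[S]U)\le\tr(KU)$.

Let $\Xi$ be the maximum of $\langle u,D_l\one_H\rangle^2/\E\langle u,D_l\one_H\rangle^2$ over the pairs $(l,H)$ with nonzero denominator. By (F5), almost surely and for all $A\in\CA$ at once,
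\[
u^\top K_Au\le\Xi\,\tr(K_A[S]U)\le\Xi\,\tr(KU).
\]
By (F1), $\Xi$ is a maximum of at most $2(d+1)n^d$ squared standard Gaussians. Each such Gaussian $g$ has $\E e^{g^2/4}=\sqrt2$, so $\E\Xi\le4\log(2\sqrt2(d+1)n^d)\le14d\log n$. The expectation in the lemma is therefore at most
\[
\tr\big(\Sigma\,[(Q'K)^2+Q'K]R^2\big)=\tr\big(\Sigma\,\psi(Q'K)\big).\qedhere
\]
\end{proof}

\subsection{The upper bound}

Suppose that a random $Z\ge0$ satisfies $\langle u,\hat f-f_0\rangle^2\le Z|u|_{\CA}^2$ for all $u$. Take $u$ from Lemma~\ref{lem:gauss} with $S=[n]$. Then
\begin{align*}
\|y\|^2-\|y-\hat f\|^2&=2\langle y-u,\hat f\rangle-\|\hat f\|^2+2\langle u,\hat f\rangle\\
&\le\|y-u\|^2+2\langle u,f_0\rangle+Q|u|_{\CA}^2+Z/Q .
\end{align*}
By independence, $\E\langle u,f_0\rangle=0$. Hence, for every $Q>0$,
\begin{equation}\label{eq:master}
\Fit\le\Sh_\Sigma(14Qd\log n)+\frac{\E Z}{Q\tr\Sigma}.
\end{equation}
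For a stable run, apply Lemma~\ref{lem:two} to each passage. By \eqref{eq:stable}, $\Lambda\|\theta'-\theta\|^2\le\kappa^2s(\loss(\theta)-\loss(\theta'))$. Summing over the passages with Cauchy--Schwarz shows that we may take
\begin{equation}\label{eq:Z}
Z=14\kappa^2T\log n\cdot\Delta,\qquad\Delta=\|y-f_0\|^2-\|y-\hat f\|^2 .
\end{equation}
Here $\E\Delta=\Fit\cdot\tr\Sigma+\E\|f_0\|^2$. Choose $Q=14\kappa^2T\log n/\epsilon$ in \eqref{eq:master} and rearrange. This proves the upper bound, including the case $f_0\ne0$.

\subsection{The matching run}

Fix $A=\sum_H\mu_H\one_H\one_H^\top\in\CA$. For each $H$, choose $(w_H,b_H)$ with positive pre-activation on $H$ and negative pre-activation off $H$. Use two copies of this neuron with output weights $\pm\sqrt{n\mu_H/(8\eta)}$, and set $\beta=0$. Then $f_0=0$.

Write $\theta=\theta_0+\sqrt\eta\,\zeta$, so that GD in $\theta$ with step $\eta$ is GD in $\zeta$ with step $1$. On any fixed ball of $\zeta$, no activation changes once $\eta$ is small. There $f_\theta$ is a quadratic polynomial in $\zeta$. As $\eta\to0$, its coefficients converge to those of a linear map $\zeta\mapsto J\zeta$ that involves only the first layer, and
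\[
\frac1nJJ^\top=\sum_H2\cdot\frac{\mu_H}8\sum_lD_l\one_H\one_H^\top D_l=\frac12K_A .
\]
Fix $B$ and consider $\|y\|\le B$. Uniformly in such $y$, the first $T$ iterates converge to those of the linear model, whose final residual is $-(I-K_A/2)^Ty$. For small $\eta$, the Hessian in $\zeta$ has norm at most $1$ on a ball containing the iterates. Thus $\lambda(\theta_t)\le1/\eta$, and the descent lemma gives \eqref{eq:stable} with $s=1$ and $\kappa=2$. If $\|y\|>B$, take no steps. Letting $\eta\to0$ and then $B\to\infty$ gives
\[
\F_\Sigma(T)\ge1-\tr\big(\Sigma(I-K_A/2)^{2T}\big)/\tr\Sigma .
\]
For $s\in[0,1]$ we have $(1-s/2)^{2T}\le e^{-Ts}\le1-\psi(Ts)$. This proves the lower bound. On a sphere we may take $A=I$, and $K_A\succeq I/2$ gives \eqref{eq:sphere}. \qed

\subsection{Proofs of Proposition~\ref{prop:beos} and Corollary~\ref{cor:gap}}

\begin{proof}[Proof of Proposition~\ref{prop:beos}]
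Let $r_t=f_{\theta_t}-y$ and $\Lambda=2/\eta$. By Lemma~\ref{lem:two}, we may take $Z=28n\Lambda\log n\,\|\theta_\tau-\theta_0\|^2$ in \eqref{eq:master}. The Jacobian of each layer has squared norm at most $n\Lambda$, so $\|\nabla\loss(\theta_t)\|^2\le2\Lambda\|r_t\|^2/n$. Hence $n\Lambda\|\theta_\tau-\theta_0\|^2\le8T\sum_{t<\tau}\|r_t\|^2$. The choice $Q=224T^2\log n/\epsilon$ proves the first claim.

For the second claim, the residual part of the Hessian is block diagonal over neurons. Its $j$th block has norm $\|\frac1n\sum_{i\in H_j}r_t(i)(x_i,-1)\|\le2\sqrt{\loss(\theta_t)}\le1/(2\eta)$. So the Gauss--Newton part has norm at most $5/(2\eta)$, and
\[
\eta^2\big(\|\nabla\loss\|^2+(\partial_\beta\loss)^2\big)\le3\eta\|r_t\|^2/n .
\]
Homogeneity gives $\langle\nabla_\theta f_\theta,\theta\rangle+\beta\,\partial_\beta f_\theta=2f_\theta$. One step therefore increases $\|\theta\|^2+\beta^2$ by at most
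\[
\frac\eta n\big(-4\langle r_t,r_t+y\rangle+3\|r_t\|^2\big)\le\frac{4\eta}n\|y\|^2 .
\]
It follows that $n\Lambda\|\theta_\tau-\theta_0\|^2\le12n\|\theta_0\|^2/\eta+16T\|y\|^2$, which has mean at most $28T\tr\Sigma$. Take $Q=784T\log n/\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
The expected gap is $\frac1n\E\langle\xi,g\rangle$ with $g=\hat f-f_0$. Apply Lemma~\ref{lem:gauss} to $\xi$ with $Q=14\kappa^2T\log n$. By \eqref{eq:Z},
\[
|\langle\xi,g\rangle|\le\|\xi-u\|\|g\|+\sqrt{Q\Delta}\,|u|_{\CA}
\le\big(\|\xi-u\|^2+Q|u|_{\CA}^2\big)^{1/2}\big(\|g\|^2+\Delta\big)^{1/2}.
\]
The final loss is at most the initial loss, so $\|g\|^2+\Delta\le5\|y-f_0\|^2=10n\loss(\theta_0)$. Take expectations and apply Cauchy--Schwarz.
\end{proof}

\section{Small Half-Spaces: Proof of Theorem~\ref{thm:cover}}\label{app:cover}

Given a $k$-shattering, take the chain (F2) of each of its sets and put $A=k^{-3}\sum_H\sum_l\one_{H^l}\one_{H^l}^\top$. Every row sum is at most $1$, so $A\in\CA$. Each coordinate of $u$ in $H$ is a difference of consecutive numbers $\langle u,\one_{H^l}\rangle$, with $H^0=\emptyset$. Hence $\sum_{i\in H}u_i^2\le4\sum_l\langle u,\one_{H^l}\rangle^2$. So $K_A\succeq A/2\succeq\Pi/(8k^3)$, where $\Pi$ projects onto the covered coordinates. The first inequality follows from (F4).

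Conversely, let $A\in\CA$ and $k\ge6T$. Write $A=A'+A''$, where $A'$ collects the sets of size at most $k$. Then
\[
\tr A''\le\frac1k\sum_H\mu_H|H|^2=\frac1k\one^\top A\one\le\frac nk .
\]
By (F4) and $(K_A)_{ii}\le A_{ii}$, we get $\tr\psi(TK_A)\le\sum_i\psi(TA'_{ii})+Tn/k$.

Select each set of size at most $k$ independently with probability $1-e^{-T\mu_H}$. Point $i$ is covered with probability $1-e^{-TA'_{ii}}\ge\psi(TA'_{ii})$. The number of selected sets containing $i$ has mean at most $TA_{ii}\le k/6$. By (F3), the selection is a $k$-shattering except with probability $n2^{-k}$. Therefore $\frac1n\sum_i\psi(TA'_{ii})\le\Cv(k)+n2^{-k}$, which is the second inequality.

For the last statement, if $\Cv(k)\to1$, take $T=\lceil k^3\log n\rceil$ and use Theorem~\ref{thm:main}. If $\F(T)\to1$, that theorem with $\epsilon=1/\log n$ gives $\Sh(T')\to1$ for a polylogarithmic $T'\ge1$. Take $k=\lceil6T'\log n\rceil$. \qed

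\section{The Depth Law: Proof of Theorem~\ref{thm:depth}}\label{app:depth}

\begin{lemma}\label{lem:deep}
Fix one group and an integer $k\ge1$. Let $W$ be the set of its points with $k_i\le k$, and let $S$ be any set of its points with $k_i\ge k$. For $A\in\CA$ and $T\ge1$,
\[
\tr\psi(TK_A[S])\le C_m\log^4n\cdot T^{m/(m+1)}\,\frac{|S|+|W|}k .
\]
\end{lemma}

\begin{proof}
Restrict $A$ and all half-spaces to the group. We still have $\|A\|\le1$, and now there are at most $2n^m$ sets $H$. Let $q=\lceil k/(m+1)\rceil$.

\emph{Step 1: disjoint simplices.} Fix $i\in S$. Every $H\ni i$ contains at least $k$ points of $W$, namely the set $H^k$ of (F2). By separation, $x_i$ stays in the convex hull of $W$ after any $k-1$ points are deleted. Carath\'eodory's theorem gives at most $m+1$ points of $W$ whose convex hull contains $x_i$. Delete them and repeat. Since $(q-1)(m+1)<k$, we obtain $q$ disjoint such sets. Every half-space containing $x_i$ meets each of them. Their union $M_i\subseteq W$ therefore satisfies
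\begin{equation}\label{eq:Mi}
|M_i|\le(m+1)q,\qquad|H\cap M_i|\ge q\quad\text{for all }H\ni i .
\end{equation}

\emph{Step 2: an ordering with small loads.} For any nonempty $B\subseteq W$,
\[
\sum_{p\in B}\ \sum_{H\ni p,\ |H\cap B|\ge q/2}\mu_H\ \le\ \frac2q\sum_H\mu_H|H\cap B|^2=\frac2q\one_B^\top A\one_B\le\frac2q|B| .
\]
So some $p\in B$ has inner sum at most $2/q$. Start from $B=W$ and repeatedly remove such a point. Order $W$ by time of removal. Call $p\in H\cap W$ \emph{early in $H$} if at least $q/2$ points of $H\cap W$ come at or after $p$. By construction,
\begin{equation}\label{eq:load}
\sum_{H:\ p\text{ early in }H}\mu_H\le2/q\qquad\text{for every }p\in W .
\end{equation}
The early points form an initial segment of $H\cap W$ that omits fewer than $q/2$ points. By \eqref{eq:Mi}, if $i\in H\cap S$ then $M_i$ contains at least $q/2$ points that are early in $H$.

\emph{Step 3: a net.} Let $\ell=12(m+1)(m+4)\log n$. Put each point of $W$ into a set $\CN$ independently with probability $\pi=\min\{1,2(m+4)\log n/q\}$. Each of the following fails with probability at most $1/4$:
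\begin{itemize}
\item[(a)] $|\CN|\le4\pi|W|$;
\item[(b)] $|\CN\cap M_i|\le\ell$ for all $i\in S$;
\item[(c)] whenever $i\in H\cap S$, the set $\CN\cap M_i$ contains a point that is early in $H$.
\end{itemize}
For (a) use Markov's inequality, and for (b) use (F3) and a union bound. Property (c) is certain if $\pi=1$. Otherwise it fails with probability at most $2n^{m+1}e^{-\pi q/2}=2n^{-3}$. Fix $\CN$ with all three properties.

\emph{Step 4: decomposition.} For $p\in\CN$, let $S_p=\{i\in S:p\in M_i\}$. Define $c_{H,p}\in\{0,1\}^{S_p}\subseteq\R^S$ by setting $c_{H,p}(i)=1$ exactly when $i\in H$ and $p$ is the first point of $H\cap\CN\cap M_i$. By (c), this first point exists and is early in $H$. Thus
\begin{equation}\label{eq:decomp}
\one_{H\cap S}=\sum_{p\in\CN\text{ early in }H}c_{H,p}.
\end{equation}

\emph{Step 5: packing.} Let $\delta=T^{-1/(m+1)}\log^2n$. For fixed $p$, choose a maximal family of vectors $c_{H,p}$ with pairwise Hamming distances greater than $\delta|S_p|$. Call them centers, and let $L$ be their number. We claim that $L\le C_mT^{m/(m+1)}$.

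We may assume $L\ge2$, and then $\delta<1$. Draw $s=\lceil2\delta^{-1}\log L\rceil$ independent uniform coordinates of $S_p$. Two given centers agree on all of them with probability at most $L^{-2}$, so some draw separates all the centers. Since $L\le2n^m$, we have $s\le C_m\log n/\delta$. The value $c_{H,p}(i)$ is determined by the intersection of $H$ with $\{i\}\cup(\CN\cap M_i)$. By (b) and (F1),
\[
L\le2\big((\ell+1)s\big)^m\le C_m(\log^2n/\delta)^m=C_mT^{m/(m+1)} .
\]

\emph{Step 6: conclusion.} Let $V\subseteq\R^S$ be the span of the centers for all $p\in\CN$. By (a),
\[
\dim V\le C_m\log n\cdot T^{m/(m+1)}|W|/k .
\]
Replace each term of \eqref{eq:decomp} by a nearest center. By (b), each coordinate lies in at most $\ell$ of the sets $S_p$. So $\dist(\one_{H\cap S},V)^2\le\ell\delta\sum_p|S_p|$, where $p$ ranges over the points of $\CN$ that are early in $H$. With \eqref{eq:load} and $\sum_{p\in\CN}|S_p|\le\ell|S|$, this gives
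\[
T\sum_H\mu_H\dist(\one_{H\cap S},V)^2\le\frac{2T\ell^2\delta|S|}q\le C_m\log^4n\cdot T^{m/(m+1)}\frac{|S|}k .
\]
Let $\Pi$ project onto $\sum_lD_lV$. Affine functions on $S$ span at most $m+1$ dimensions, so $\tr\Pi\le(m+1)\dim V$. Using $\psi(s)\le\min\{1,s\}$ and (F5),
\[
\tr\psi(TK_A[S])\le\tr\Pi+T\tr\big((I-\Pi)K_A[S]\big)\le\tr\Pi+T\sum_H\mu_H\dist(\one_{H\cap S},V)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
By (F4), $\tr\psi(TK_A)\le\sum_S\tr\psi(TK_A[S])$ for any partition of $[n]$ into sets $S$, and each term is at most $|S|$. For \eqref{eq:depth2}, apply Lemma~\ref{lem:deep} to $\{k_i\ge k\}$ in each group and count the other points.

For \eqref{eq:depth1}, let $\rho=T^{m/(m+1)}$. Count the points with $k_i<\rho$. In each group, apply the lemma to the shells $\{k\le k_i<2k\}$ with $k=2^j\lceil\rho\rceil$, $j\ge0$. In total these contribute at most $2C_m\log^4n$ times
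\[
\sum_k\frac\rho k\,\#\{i:k_i<2k\}\le\sum_i\frac{2\rho}{\max\{\rho,k_i/2\}}\le4\sum_i\min\{1,\rho/k_i\}.\qedhere
\]
\end{proof}

\section{Isotropic Beta Family and Mixtures of Balls}\label{app:beta}

\subsection{Construction of fast kernels}

Let $U=\{u\in\R^d:\|u\|=1,\ u_d\ge1/\sqrt2\}$, and let $du$ be the uniform probability measure on $U$.

\begin{lemma}\label{lem:fast}
Let the inputs be i.i.d.\ from a distribution $\CP$ with a density on $\B^d$. Let $z(x)$ be an invertible affine map and $\Omega=\{x:\|z(x)\|\le1\}$. Let $E$ contain every $x\in\B^d$ with $u^\top z(x)>-2$ for some $u\in U$. Suppose that the density of $z(X)$ is at most $b\,\CP(E)$ on the unit ball. For $T\ge1$ there is a random $A\in\CA$, supported on the inputs in $E$, with
\[
\E\tr\psi(TK_A)\ge\frac{n\CP(\Omega)}{1+C_d(1+b)\big(1+n\CP(E)\big)T^{-d/(d+1)}} .
\]
\end{lemma}

\begin{proof}
Condition on which inputs lie in $E$, and let $\nu$ be their number. If $\nu=0$, take $A=0$. Otherwise write $z_i=z(x_i)$, let $H(u,t)=\{i:u^\top z_i>t\}$, and set
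\[
A=\frac1{4\nu}\int_U\int_{-2}^2\one_{H(u,t)}\one_{H(u,t)}^\top\,dt\,du .
\]
Its trace is at most $1$, so $A\in\CA$.

Let $g(s)=\sum_{l=0}^d(-1)^l\binom dl\one\{s>l\}$, which vanishes outside $(0,d]$. Define
\[
\Gamma(z)=\int_U\int_\R g(u^\top z+t)g(t)\,dt\,du=\frac1{2\pi}\int_U\int_\R|\hat g(\omega)|^2e^{\mathrm i\omega u^\top z}\,d\omega\,du .
\]
Here $|\hat g(\omega)|=|1-e^{-\mathrm i\omega}|^d/|\omega|$. In polar coordinates $\zeta=\omega u$, this exhibits $\Gamma$ as the Fourier transform of a function bounded by $C_d\min\{\|\zeta\|^{d-1},\|\zeta\|^{-d-1}\}$. By Plancherel, $\Gamma\in L^2(\R^d)$. Also $\Gamma(0)>0$.

Put $\delta=T^{-1/(d+1)}/d$. On the inputs in $\Omega$, the vector with entries $g((u^\top z_i-t)/\delta)$ equals $\sum_l(-1)^l\binom dl\one_{H(u,t+l\delta)}$. It vanishes unless $t\in[-2,1]$, and then every $t+l\delta$ lies in $[-2,2]$. Integrate its outer product over $(u,t)$ and apply Cauchy--Schwarz. On these inputs we obtain
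\[
\delta\,\big(\Gamma((z_i-z_j)/\delta)\big)_{ij}\preceq4^{d+1}\nu\,A[\Omega].
\]
By (F5), $TK_A[\Omega]\succeq M$, where $M_{ij}=\rho\,\Gamma((z_i-z_j)/\delta)/\Gamma(0)$ and $\rho=c_dT^{d/(d+1)}/\nu$. With $p=\CP(\Omega)/\CP(E)$, the conditional moments satisfy
\[
\E\tr M=\rho p\nu,\qquad\E\tr M^2\le\rho^2p\nu\,(1+C_db\nu\delta^d).
\]
By Cauchy--Schwarz over the eigenvalues and the sample,
\[
\E\tr\psi(M)\ge\frac{(\E\tr M)^2}{\E\tr(M+M^2)}\ge\frac{p\nu}{1+r\nu},\qquad r=C_d(1+b)T^{-d/(d+1)} .
\]
By (F4), this also bounds $\E\tr\psi(TK_A)$ from below. Finally, $\nu$ is binomial with mean $n\CP(E)$, and
\[
\E\frac\nu{1+r\nu}\ge\frac{(\E\nu)^2}{\E\nu+r\E\nu^2}\ge\frac{\E\nu}{1+r(1+\E\nu)} .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:beta}}

Put $a=\alpha+(d-1)/2$, so that $\gamma=\alpha/a<1$, and let $t=\min\{1,T^{d/(d+1)}/n\}$. For a unit vector $u$ and $\varepsilon\in(0,1]$,
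\begin{equation}\label{eq:cap}
\Pr(u^\top X>1-\varepsilon)\asymp\varepsilon^a .
\end{equation}
Indeed, the event forces both $\|X\|$ and $u^\top X/\|X\|$ to exceed $1-\varepsilon$, and it occurs if both exceed $1-\varepsilon/2$. These variables are independent, with tails $\varepsilon^\alpha$ and $\asymp\varepsilon^{(d-1)/2}$. The same estimate appears in \cite{source}.

\emph{Upper bound.} We use the relative Vapnik--Chervonenkis inequality \cite{vapnik}: with probability at least $1-1/n$, every half-space of mass $p\ge C_d\log n/n$ contains at least $np/2$ inputs. A half-space containing $x_i$ contains a cap of height $1-\|x_i\|$. Since also $k_i\ge1$, on this event
\[
k_i\ge c\,nY_i/\log n,\qquad Y_i=(1-\|x_i\|)^a .
\]
We have $\Pr(Y_i\le s)=s^\gamma$ on $[0,1]$, so $\E\min\{1,s/Y_i\}\le s^\gamma/(1-\gamma)$ for all $s>0$. The failure probability $1/n$ is at most $t^\gamma$. Hence \eqref{eq:depth1} gives $\E\Sh(T)\le Ct^\gamma\log^5n$ for every real $T\ge1$. Apply Theorem~\ref{thm:main} with $\epsilon=1/2$.

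\emph{Lower bound.} Let $\varepsilon=t^{1/a}/44$. A cap of height $11\varepsilon$ has angular radius $\asymp\sqrt\varepsilon$. By the volume bound for packings of the sphere, $\B^d$ has at least $c\varepsilon^{-(d-1)/2}$ disjoint such caps. Rotate one of them to $E=\{x\in\B^d:x_d>1-11\varepsilon\}$, and use coordinates
\[
x=\big(\sqrt\varepsilon\,z',\ 1-3\varepsilon+\varepsilon z_d\big),\qquad z=(z',z_d).
\]
If $x\in\B^d\setminus E$, then $x_d=1-h\varepsilon$ with $h\ge11$, so $z_d=3-h$ and $\|z'\|\le\sqrt{2h}$. For $u\in U$ this gives $u^\top z\le u_d(3-h+\sqrt{2h})<-2$. Thus $E$ meets the requirement of Lemma~\ref{lem:fast}.

If $\|z\|\le1$, then $\|x\|\ge1-4\varepsilon$ and $\|x\|^2\le\varepsilon+(1-2\varepsilon)^2\le(1-\varepsilon)^2$. The density of $X$ is $\asymp\varepsilon^{\alpha-1}$ there, so the density of $z(X)$ is $\asymp\varepsilon^{\alpha-1+(d+1)/2}=\varepsilon^a$. By \eqref{eq:cap}, we have $\CP(\Omega)\asymp\CP(E)\asymp\varepsilon^a$, $b=O(1)$ and $n\CP(E)=O(T^{d/(d+1)})$.

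Lemma~\ref{lem:fast} gives a contribution of at least $cn\varepsilon^a$ from each cap. The matrices for different caps have disjoint supports, so their sum lies in $\CA$ and the contributions add. Therefore
\[
\E\F(T)\ge\E\Sh(T)\ge c\,\varepsilon^{a-(d-1)/2}=c\,\varepsilon^\alpha\asymp t^\gamma .\qquad\qed
\]

\subsection{Proof of Corollary~\ref{cor:mix}}

Group the inputs by mixture component and condition on the group sizes $n_j$. Depth counts are affine invariant, so we may treat each component as the unit ball of $\R^m$. Its caps of height $\varepsilon$ have mass $\asymp\varepsilon^{(m+1)/2}$, and its outer shell of width $\varepsilon$ has mass $\asymp\varepsilon$. The upper-bound argument above applies with $\gamma=2/(m+1)$, at the cost of one more logarithm when $m=1$. Let $\rho=T^{m/(m+1)}$. A nonempty group then contributes $\tilde O(\rho^\gamma n_j^{1-\gamma})$ to $\E\sum_i\min\{1,\rho/k_i\}$. By concavity, $\sum_jn_j^{1-\gamma}\le J^\gamma n^{1-\gamma}$. Now apply \eqref{eq:depth1} and Theorem~\ref{thm:main}. \qed

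\section{Densities and Preconditioning: Proof of Theorem~\ref{thm:density}}\label{app:density}

Part (ii) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:fast} with $z(x)=x$ and $\Omega=E=\B^d$. We prove (i). Fix $\epsilon>0$ and write $\tilde x=(x,-1)$.

\emph{Step 1: most points are deep.} The boundary of the closed convex hull of the support is a null set. If $x$ is interior to this hull, every open half-space with $x$ on its boundary has positive mass. That mass is lower semicontinuous in the normal, so $x$ has positive population depth. Choose $\tau\in(0,1)$ so that points of population depth below $2\tau$ have mass less than $\epsilon$.

The volume of $\{x\in\B^d:|e^\top\tilde x|\le\rho\}$ tends to zero with $\rho$, uniformly over unit vectors $e$. Choose $\rho\in(0,1)$ so that all these slabs have mass at most $\tau/4$. Let $S=\{i:k_i\ge\tau n\}$ and $c_0=\rho^2\tau/2$. Empirical frequencies converge uniformly over half-spaces and slabs \cite{vapnik}. So, with probability tending to one,
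\begin{equation}\label{eq:nondeg}
n-|S|\le2\epsilon n,\qquad G_H:=\sum_{i\in H}\tilde x_i\tilde x_i^\top\succeq c_0nI\quad\text{for every }H\in\CH\text{ meeting }S .
\end{equation}
Fix inputs that satisfy \eqref{eq:nondeg}.

\emph{Step 2: a preconditioned comparison.} We claim that, for a preconditioned stable passage and $u$ supported on $S$,
\begin{equation}\label{eq:pre}
\langle u,f_{\theta'}-f_\theta\rangle^2\le28\,c_0^{-2}\kappa\,n\log n\;\|P^{-1/2}(\theta'-\theta)\|^2\,|u|_{\CA}^2 .
\end{equation}
Use \eqref{eq:split}. Let $p_j$ be the scalar of $P$ attached to $v_j$. The second sum is bounded exactly as in Lemma~\ref{lem:two}, with $\sqrt{p_j}\,\bar h_j$ in place of $\bar h_j$ and $\kappa$ in place of $\Lambda$.

For the first sum, let $J_1$ be the Jacobian of the first layer at $\theta$. Let $P^{(1)}$ be the corresponding part of $P$, with blocks $P_j$, and let $\tilde X$ have rows $\tilde x_i$. Stability gives $\|J_1P^{(1)}J_1^\top\|\le n\kappa$. Hence
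\[
\sum_jv_j^2\tr(G_{H_j}P_jG_{H_j})=\tr\big(\tilde X^\top J_1P^{(1)}J_1^\top\tilde X\big)\le2n^2\kappa .
\]
By \eqref{eq:nondeg}, $\sum v_j^2\tr P_j\le2\kappa/c_0^2$ over the neurons with $H_j$ meeting $S$. The same holds at $\theta'$. Only neurons with $H_j\cup H_j'$ meeting $S$ contribute to the inner product with $u$. Sum over these to form
\[
A_1=\sum_j\bar v_j^2\tr P_j\int_0^1\one_{H_j(s)}\one_{H_j(s)}^\top ds .
\]
Then $\|A_1\|\le\tr A_1\le4n\kappa/c_0^2$. Every vector $e$ satisfies $\|e\|^2/\tr P_j\le\|P_j^{-1/2}e\|^2$. Cauchy--Schwarz with weights $\tr P_j$ now bounds the first sum as in Lemma~\ref{lem:two}, and \eqref{eq:pre} follows.

\emph{Step 3: conclusion.} Let $f_0=0$ and $\Delta=\|y\|^2-\|y-\hat f\|^2$. Summing over the passages gives $\langle u,\hat f\rangle^2\le\frac12Q\Delta|u|_{\CA}^2$, with $Q=28c_0^{-2}\kappa^2T\log n$. Take $u$ from Lemma~\ref{lem:gauss} applied to the restriction $y_S$. As in the derivation of \eqref{eq:master},
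\[
\Delta\le\|y_{S^c}\|^2+\|y_S-u\|^2+Q|u|_{\CA}^2+\Delta/2 .
\]
Take expectations over $y$ and apply Lemma~\ref{lem:deep} with $k=\lceil\tau n\rceil$. With $C$ independent of $n$, $T$ and the run,
\[
\Fit\le4\epsilon+\frac{C\log^4n}n\,(T\log^2n)^{d/(d+1)} .
\]
The last term tends to zero when $T=o(n^{1+1/d}/\log^{10}n)$. Since $\Fit\le1$ always and $\epsilon$ is arbitrary, (i) follows. \qed

\end{document}
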